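# Size-Independent Decomposition of Constrained Non-Convex Programs: An Augmented Lagrangian Algorithm and the Critical Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether agents coupled through nonlinear constraints can all satisfy their KKT conditions to accuracy $\varepsilon$, with a work per agent that does not depend on the number $N$ of agents. Only uniformly smooth and bounded local data and a feasible initial guess are assumed, with no constraint qualification. On every graph of bounded degree, the work is bounded from above and from below in terms of one graph invariant. The upper bound is achieved by an augmented Lagrangian block-coordinate scheme with purely local updates. The lower bound holds for all algorithms, including centralised and randomised ones. It follows that dimension two is critical. Below it, the work per agent is polynomial in $1/\varepsilon$. On planar grids it is bounded independently of $N$, but is necessarily exponential in a power of $1/\varepsilon$. Above it, a single agent can be forced to make a number of evaluations proportional to $N$, at a fixed accuracy.

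## I. Introduction

Large optimisation problems, such as those of nonlinear model predictive control (NMPC) of a power grid, are decomposed in the hope that connecting further sub-systems will not increase the load on the existing ones. Hours and Jones [1] showed how to decompose programs with non-convex cost and constraint couplings, by running block-coordinate descent (BCD) inside a method of multipliers. Their guarantee is asymptotic and concerns a fixed network. It assumes regularity, a second order condition and bounded multipliers, and it does not say whether the load on an agent stays bounded as the network grows. Since each agent implements its own part of the solution, the accuracy should hold at every agent, and not only on average.

Later methods have stronger global or local convergence properties [2]–[4], and size-independent iteration counts have been observed numerically [5]. The main theoretical support for locality is the exponential decay of sensitivity [6], on which overlapping decompositions are built [7]. It requires regularity that is uniform in $N$. This already fails for Kirchhoff's law, since the smallest non-zero singular value of the incidence matrix of a grid tends to zero. From a feasible start, complexity bounds without regularity are known [8], but they involve the total optimality gap, which is of order $N$. The lower bounds of [9], [10] concern consensus or affine couplings and aggregate error measures. For problems defined by local costs alone, all nodes can be made locally optimal in polylogarithmically many rounds of unlimited local computation [11]. To our knowledge, neither a size-independent bound on the work of each agent nor an obstruction to it was known for general coupling constraints.

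We prove both. They are expressed through the *yield* of the graph, which is the largest flow that a tree can gather at one node when every node supplies one unit and a flow $Y$ loses $\eta\sqrt Y$ per edge. When balls of radius $r$ contain about $r^d$ agents, the outcome is as follows.

| Growth | Worst-case work of an agent |
|---|---|
| $d<2$, e.g. chains | polynomial in $1/\varepsilon$, for all $N$ |
| $d=2$ | at most $\exp(C\varepsilon^{-2}\log^2(1/\varepsilon))$ for all $N$, and at least $c\min\{N,e^{c/\varepsilon}\}$ on square grids |
| $d>2$ | at least $cN/\varepsilon$ |

The transition is caused by the constraints and does not occur with cost couplings alone. Our algorithm keeps the local quadratic programs (QPs) of [1] and replaces the coordination step. A constraint that is strained too much has its target moved to its current value and its own penalty doubled. A large multiplier must therefore be paid for by an irreversible drop of the merit function.

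Several ingredients come from earlier work. Individual penalties and shifts are due to Powell [12], and multiplier steps against the usual direction appear in [13]. Exponentially weighted energies are used to count the updates of a node in majority dynamics [14], [15]. We take such weights in a metric determined by the run itself. Local energy balances also give a critical dimension two for dissipative partial differential equations [16], although that result concerns given dynamics, not all algorithms. Concave flow costs and dyadic routing come from branched transport [17], [18]. Hiding a path, or a sequence of directions, from an oracle follows [19], [20].

Sections II and III contain definitions and assumptions. The algorithm is analysed in Section IV and the lower bound is proven in Section V. The yield is estimated in Section VI.

## II. Background

The agents are the $N$ nodes of a connected graph, with distance $\operatorname{dist}$ and closed balls $\mathcal B(i,r)$. We write $\mathcal N_i=\mathcal B(i,1)$ and assume $|\mathcal N_i|\le q$. Norms are Euclidean or induced, and $\Pi_Z$ is the projection onto $Z$. We use the descent lemma and the following standard facts.

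**Lemma 1 (Projected step [21, Section 2.3]).** Let $Z$ be closed and convex, $z\in Z$, $\beta\ge1$ and $p=\Pi_Z(z-g/\beta)-z$. Then
$$\|p\|\le\|g\|/\beta,\qquad g^\top p\le-\beta\|p\|^2,\qquad \|z-\Pi_Z(z-g)\|\le\beta\|p\|.$$

**Definition 1 (Yield).** Let $0<\eta\le1/2$. On a subtree of the graph rooted at $o$, define, starting from the leaves,
$$Y_j=1+\sum_{l\text{ child of }j}\big(Y_l-\eta\sqrt{Y_l}\big).\tag{1}$$
The *yield* $\mathcal Y_o(\eta)$ is the largest value of $Y_o$ over all such subtrees.

The recursion describes a flow. Every node emits a unit mass towards the root, and the fraction $\eta/\sqrt{Y_j}$ of the mass visiting $j\ne o$ is lost there. The mass visiting $j$ is then $Y_j\ge1$. On a tree with $n$ nodes,
$$Y_o+\eta\sum_{j\ne o}\sqrt{Y_j}=n.\tag{2}$$

## III. Problem formulation

We consider the programs
$$\operatorname*{minimise}_{z}\ \sum_{j=1}^N f_j(z)\quad\text{s.t.}\quad H_j(z)=0,\quad z_j\in\mathcal Z_j,\quad j=1,\dots,N,\tag{3}$$
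where the $\mathcal Z_j$ are polytopes and $\mathcal Z=\prod_j\mathcal Z_j$. The cost $f_j$ and the vector-valued map $H_j$ depend only on the blocks $z_i$ with $i\in\mathcal N_j$. This is the problem of [1], with the couplings split along the graph.

**Assumption 1 (Uniform local data).** On $\mathcal Z$, we have $0\le f_j\le1$, and the derivatives $\nabla f_j$ and $\nabla H_j$ have norm at most one and are $1$-Lipschitz.

Any other uniform bounds reduce to these by shifting and scaling the data.

**Assumption 2 (Feasible start).** A feasible point $z^0$ is given.

Without a constraint qualification, exact KKT points need not exist. We use the approximate KKT conditions of [22], imposed on each agent.

**Definition 2 ($\varepsilon$-KKT point).** For multipliers $\mu=(\mu_j)$, let
$$g_i=\sum_{j\in\mathcal N_i}\big(\nabla_if_j(z)+\nabla_iH_j(z)^\top\mu_j\big).\tag{4}$$
A point $z\in\mathcal Z$ is an *$\varepsilon$-KKT point* if there is $\mu$ such that, for every $i$,
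$$\|z_i-\Pi_{\mathcal Z_i}(z_i-g_i)\|\le\varepsilon,\qquad\|H_i(z)\|\le\varepsilon.\tag{5}$$

The *work* of an agent is the number of evaluations of its functions and their derivatives, of local QPs that it solves, and of messages that it sends, over the whole run. Idle time is not counted. Our lower bounds count evaluations only.

## IV. Upper bound: Augmented Lagrangian with local shifts

Each constraint has its own penalty $\rho_j$ and shift $s_j$. We define
$$\phi_j=f_j(z)+\frac{\rho_j}2\|H_j(z)-s_j\|^2,\qquad\Phi=\sum_j\phi_j,\qquad\mu_j=\rho_j\big(H_j(z)-s_j\big).$$
Up to a term independent of $z$, $\Phi$ is the partially augmented Lagrangian with multipliers $-\rho_js_j$. Its gradient with respect to $z_i$ is (4).

### A. Algorithm description

Agent $i$ computes
$$p_i=\operatorname*{argmin}_{z_i+p\in\mathcal Z_i}\ g_i^\top p+\frac{\beta_i}2\|p\|^2,\qquad\beta_i=8q\max_{j\in\mathcal N_i}\rho_j.$$

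> **Algorithm 1** (BCD with local shifts and penalties)
>
> **Input:** $z^0$ and parameters $\varepsilon,\delta\in(0,1]$.
>
> **Initialisation:** $z\leftarrow z^0$, and $s_j\leftarrow0$, $\rho_j\leftarrow\delta^{-2}$ for all $j$.
>
> **While** some agent $i$ has $\beta_i\|p_i\|>\varepsilon$, take any such agent:
>
> 1. *Move:* $z_i\leftarrow z_i+p_i$.
> 2. *Reset:* for each $j\in\mathcal N_i$ with $\|H_j(z)-s_j\|>\delta$, set $s_j\leftarrow H_j(z)$ and $\rho_j\leftarrow2\rho_j$.

No global quantity is used. Updates of agents at distance three or more commute, so they can run in parallel according to a fixed colouring. After the initialisation, an agent has to act only when a move occurs within distance two of it. It then makes at most one evaluation, solves at most one QP and sends a bounded number of messages.

The classical multiplier step would be $s_j\leftarrow s_j-H_j(z)$, which tightens a violated constraint. A reset relaxes it, and spends part of the feasibility tolerance in doing so.

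### B. Convergence analysis

**Lemma 2 (Sufficient decrease).** A move $p$ of agent $i$, before the resets, gives
$$\Delta\Phi\le-\tfrac34\beta_i\|p\|^2,\qquad|\Delta\phi_j|\le3\rho_j\delta\|p\|\quad(j\in\mathcal N_i).\tag{6}$$
A reset at $j$ changes $s_j$ by at most $2\delta$ and lowers $\phi_j$ by at least $\rho_j\delta^2/2$, where $\rho_j$ is the value before doubling. The algorithm stops after finitely many moves.

*Proof.* Before each move, $\|H_j-s_j\|\le\delta$ and $\rho_j\delta\ge1$ for all $j$. Hence $\|g_i\|\le2q\delta\max_{j\in\mathcal N_i}\rho_j$, and $\|p\|\le\delta/4$ by Lemma 1. Along the step we thus have $\|H_j-s_j\|\le2\delta$. There, $\nabla\phi_j$ has norm at most $1+2\rho_j\delta\le3\rho_j\delta$ and Lipschitz constant at most $1+\rho_j(1+2\delta)\le4\rho_j$. The descent lemma gives $\Delta\Phi\le g_i^\top p+\beta_i\|p\|^2/4$, and (6) follows from Lemma 1.

At a reset, $\delta<\|H_j-s_j\|\le2\delta$ and the penalty term drops to zero, which proves the second claim. Initially $\Phi\le N$, and $\Phi\ge0$ throughout. Each reset lowers $\Phi$ by at least $1/2$, so there are finitely many resets and the $\beta_i$ stay bounded. Each move lowers $\Phi$ by at least $3\varepsilon^2/(4\beta_i)$, so there are finitely many moves. ∎

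Fix a complete run. Let $k_j$ be the number of resets at $j$ and put $a_j=2^{k_j}$, so that $\rho_j\le a_j/\delta^2$ at all times. Give the edge $\{i,j\}$ the length
$$\frac{\theta}{\max\{a_i,a_j\}},\qquad\theta=\frac{\varepsilon\delta}{24q}.$$
Fix an agent $o$ and let $w_j=e^{-\ell_j}$, where $\ell_j$ is the distance from $o$ to $j$ for these lengths. The weights depend on the run, but are constant during it.

**Lemma 3 (Weighted decrease).** With the first sum taken over all moves $p$ of all agents $i$,
$$\sum_{\rm moves}w_i\beta_i\|p\|^2+\sum_jw_ja_j\le3\sum_jw_j.\tag{7}$$

*Proof.* Let $\Phi_w=\sum_jw_j\phi_j$. For $j\in\mathcal N_i$,
$$|w_j-w_i|\le(e^{\theta/a_j}-1)w_i\le2\theta w_i/a_j.$$
By (6), a move of agent $i$ gives
$$\Delta\Phi_w=w_i\Delta\Phi+\sum_{j\in\mathcal N_i}(w_j-w_i)\Delta\phi_j\le w_i\Big(-\tfrac34\beta_i\|p\|^2+\frac{6q\theta}{\delta}\|p\|\Big).$$
Since $6q\theta/\delta=\varepsilon/4<\beta_i\|p\|/4$, this is at most $-w_i\beta_i\|p\|^2/2$. The resets at $j$ lower $\Phi_w$ by at least
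$$\tfrac12w_j(1+2+\dots+2^{k_j-1})=\tfrac12w_j(a_j-1)$$
in total. Finally, $\Phi_w\le\sum_jw_j$ initially and $\Phi_w\ge0$ at the end. ∎

Large penalties make the weights decay slowly, which enlarges the right-hand side of (7). They also enlarge its left-hand side. The yield measures the balance between the two effects.

**Lemma 4 (Elimination of the penalties).** For $\eta=\sqrt{\varepsilon\delta}/(17q)$,
$$\sum_{\rm moves}w_i\beta_i\|p\|^2+\frac12\sum_jw_ja_j\le3\mathcal Y_o(\eta).\tag{8}$$

*Proof.* Take a shortest-path tree from $o$ for the lengths above. If $l$ has parent $j$, put $\bar a_l=\max\{a_l,a_j\}$, so that $w_l=w_je^{-\theta/\bar a_l}$ and $w_l\bar a_l\le w_la_l+w_ja_j$. Each node lies on at most $q$ edges, hence
$$\sum_{l\ne o}w_l\bar a_l\le q\sum_jw_ja_j.$$
By (7), the left-hand side of (8) is at most
$$3\sum_jw_j-\frac1{2q}\sum_{l\ne o}w_l\bar a_l=3X_o,\quad\text{where}\quad X_j=1+\sum_{l\text{ child of }j}e^{-\theta/\bar a_l}\Big(X_l-\frac{\bar a_l}{6q}\Big).$$
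We claim that, for all $Y\ge1$ and $a>0$,
$$e^{-\theta/a}\Big(Y-\frac a{6q}\Big)\le Y-\eta\sqrt Y.$$
If $a\ge6q\eta\sqrt Y$, the bracket is at most the right-hand side, which is non-negative. Otherwise $\theta\ge12q\eta^2$ gives $\theta/a\ge2\eta/\sqrt Y$, and the claim follows from $e^{-2x}\le1-x$ on $[0,1/2]$. Induction from the leaves now gives $X_j\le Y_j$. ∎

**Theorem 1 (Work of an agent).** Let Assumptions 1 and 2 hold. For any order of the moves, Algorithm 1 stops at a point where the first inequality in (5) holds for all agents. For each agent $o$, with $\mathcal Y=\mathcal Y_o\big(\sqrt{\varepsilon\delta}/(17q)\big)$:

1. At most $576\,q\,\mathcal Y^2/(\varepsilon\delta)^2$ moves occur within distance two of $o$.
2. Every iterate satisfies $\|H_o(z)\|\le2\delta\log_2(9\mathcal Y)$ and $\|\mu_o\|\le6\mathcal Y/\delta$.
3. The path of $z_o$ has length at most $3\mathcal Y/\varepsilon$.

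*Proof.* Termination and stationarity follow from Lemmas 2 and 1.

Within distance three of $o$, we have $w_j\ge e^{-3\theta}\ge1/2$, so $a_j\le12\mathcal Y$ by (8). Within distance two we therefore have $\beta_i\le96q\mathcal Y/\delta^2$. Each move there contributes more than $\varepsilon^2/(2\beta_i)$ to (8), which proves the first claim.

As $w_o=1$, inequality (8) gives $2^{k_o}\le6\mathcal Y$. The second claim follows from $\|H_o\|\le\delta+2\delta k_o$ and $\|\mu_o\|\le a_o/\delta$. The third follows from (8) and $\beta_o\|p\|^2>\varepsilon\|p\|$. ∎

**Remark 1.** If there are no constraints $H_j$, then $a_j=1$, and (7) with $\delta=1$ bounds the work of $o$ by a multiple of $\varepsilon^{-2}\sum_je^{-\theta\operatorname{dist}(o,j)}$. This is the mechanism of [14], [15]. The bound is polynomial in $1/\varepsilon$ on grids of any dimension. The next section shows that nothing similar holds with constraints.

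## V. Lower bound: A transmission network

We allow any algorithm. It may be centralised and randomised, has unlimited computing power, and knows all the data except $H_o$. An *evaluation* at a point of $\mathcal Z$ reveals the germ of $H_o$ at that point, and hence all its derivatives.

### A. Instance description

Each agent will be rewarded for injecting one unit into a tree of linear balance constraints. The constraints are scaled so that large flows correspond to small displacements, as on a high-voltage line. The root can absorb what it receives only by following a long curve, which it has to discover. We first construct this curve inside a ball of fixed radius.

Let $b$ be the centred quintic B-spline. It is non-negative, piecewise polynomial and $C^4$, vanishes outside $(-3,3)$, and satisfies $\sum_kb(y-k)=1$ and $\sum_kk\,b(y-k)=y$. Given an integer $M\ge1$ and an injective labelling $\pi$ of the integers $|k|\le M+4$ by $\{1,\dots,\bar n\}$, define
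$$\Gamma(y)=\sum_kb(y-k)\,e_{\pi(k)}\in\mathbb R^{\bar n},\qquad|y|<M+1.$$

**Lemma 5 (Coordinate along the curve).** There are absolute constants $r_0\in(0,1/12]$ and $C_0$ such that the tube
$$U=\{\Gamma(y)+\xi:\ |y|<M+1,\ \xi\perp\Gamma'(y),\ \|\xi\|<r_0\}$$
is open and $y$ is a well-defined function on $U$. There is also a function $\chi:\mathbb R^{\bar n}\to[0,1]$, with compact support in $U$ and $\chi(\Gamma(0))=1$, such that:

1. $y$ and $\chi$ are $C^2$ and semi-algebraic, with first and second derivatives bounded by $C_0$.
2. At each $x\in U$ with $|y(x)|\le M$, some $v$ with $\|v\|\le C_0$ satisfies $\nabla y^\top v=1$ and $\nabla\chi^\top v=0$.
3. Each $x\in U$ has $\|x\|<3/2$, and $x_{\pi(k)}\ge1/12$ for some $k$ with $|k-y(x)|<3$.

*Proof.* The vector $\Gamma(y)$ has at most six non-zero entries, which are non-negative and sum to one. This gives the third property. If $|y-y'|\le6$, apply the Cauchy–Schwarz inequality to
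$$y'-y=\sum_k(k-y)\big(b(y'-k)-b(y-k)\big).$$
The sum has at most twelve non-zero terms, each with $|k-y|\le9$. If $|y-y'|>6$, then $\Gamma(y)$ and $\Gamma(y')$ have disjoint supports. In both cases,
$$\|\Gamma(y)-\Gamma(y')\|\ge\min\{1,|y-y'|\}/32.$$
In particular $\|\Gamma'\|\ge1/32$. The first four derivatives of $\Gamma$ are bounded by absolute constants.

For small $r_0$, two representations of a point $x\in U$ have $|y-y'|\le64r_0$. Between these parameters, the map $t\mapsto(x-\Gamma(t))^\top\Gamma'(t)$ has derivative at most $-\|\Gamma'(t)\|^2/2$, so $y=y'$. By the implicit function theorem, $U$ is open and
$$\nabla y=\frac{\Gamma'}{\|\Gamma'\|^2-\xi^\top\Gamma''},\qquad\nabla\|\xi\|^2=2\xi.$$
Both gradients and their derivatives are bounded by absolute constants, and $\|\nabla y\|$ is bounded away from zero.

Fix a $C^2$ semi-algebraic cut-off $\psi$, equal to one on $(-\infty,1/4]$ and to zero on $[1/2,\infty)$. Put $\chi=\psi(\|\xi\|^2/r_0^2)\,\psi(|y|-M)$ on $U$ and $\chi=0$ elsewhere. For $|y|\le M$, the gradient of $\chi$ is a multiple of $\xi$. Thus $v=\nabla y/\|\nabla y\|^2$ has the second property. ∎

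Let $\eta=C_*\varepsilon$, with $C_*$ chosen below. Take a tree attaining $\mathcal Y_o(\eta)$, with values $Y_j$ from (1). Agents outside the tree receive zero data. Put
$$F_j=\sqrt{Y_j},\qquad\gamma_j=1-\frac{\eta}{2F_j},\qquad\sigma_j=F_j\ \ (j\ne o),\qquad\sigma_o=\eta,$$
and $M=\lceil2N^2/\eta\rceil$.

Agent $j$ controls $z_j=(x_j,u_j)\in\mathcal P\times[0,1]$, where $\mathcal P\subset\mathbb R^{\bar n}$ is a polytope lying between the centred balls of radii $2$ and $3$. The root has a secret labelling $\pi$ and the other agents have a fixed public one. Write $y_j=y(x_j)$ and $\chi_j=\chi(x_j)$. With $l$ ranging over the children of $j$, define
$$h_j=\frac1{F_j}\Big(\sigma_jy_j-\sum_l\gamma_l\sigma_ly_l-u_j\Big),$$
$$f_j=1-u_j,\qquad H_j=c_1\Big(1-\chi_j,\ \ \chi_j\prod_l\chi_l\cdot\operatorname{sat}(h_j)\Big).\tag{9}$$
Here $\operatorname{sat}$ is a fixed non-decreasing $C^2$ semi-algebraic function, equal to the identity on $[-1,1]$ and constant on each side of $[-2,2]$. The second component of $H_j$ is extended by zero outside the tubes.

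Since $Y_j\ge Y_l/2$, the coefficients of $h_j$ are at most $\sqrt2$ in absolute value. Hence Assumption 1 holds for some $c_1>0$ depending only on $q$. The point with blocks $z_j^0=(\Gamma(0),0)$ is feasible. We fix the labels $\pi(k)$ with $|k|\le3$, so that only $H_o$ depends on the secret. Finally, take $C_*=\max\{4C_0,8/c_1\}$, and let $\varepsilon$ be so small that $\eta\le1/48$, $\varepsilon<1/2$ and $q\varepsilon/c_1\le1/2$.

### B. Complexity analysis

**Lemma 6 (The root has to travel).** Every $\varepsilon$-KKT point of (9) has $x_o\in U$ and $y_o\ge\mathcal Y_o(\eta)/(4\eta)$.

*Proof.* Approximate feasibility gives $\chi_j\ge1-\varepsilon/c_1$. Thus every $x_j$ lies in its tube, and the products of cut-offs in (9) are at least $1/2$. It follows that $|h_j|\le2\varepsilon/c_1\le\eta/4$. With $E_j=\sigma_jy_j$, this reads
$$\Big|E_j-\sum_l\gamma_lE_l-u_j\Big|\le\frac\eta4F_j.\tag{10}$$
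Summing over subtrees gives $|E_j|\le2N^2$, so $|y_j|\le M$. Let $v_j$ be the vector of Lemma 5 at $x_j$.

We show that $u_i>1/2$ for every $i$ in the tree. Suppose that $u_i\le1/2$. Along the path from $i$ to $o$, set $\nu_i=1$, and $\nu_j=\gamma_l\nu_l$ when $j$ is the parent of $l$. Consider the direction $\dot z$ with $\dot u_i=1$, with $\dot x_j=(\nu_j/\sigma_j)v_j$ on this path, and with all other components zero. Every $\chi_j$ and every $h_j$ has zero derivative in this direction, and so does every $H_j$. Whatever the multipliers are, we obtain
$$\sum_jg_j^\top\dot z_j=-1.\tag{11}$$
For $j\ne o$ we have $\nu_j/\sigma_j=2(\nu_j-\gamma_j\nu_j)/\eta$. The sum over the path therefore telescopes:
$$\sum_j\frac{\nu_j}{\sigma_j}=\frac{2(1-\nu_o)}\eta+\frac{\nu_o}\eta\le\frac2\eta.$$
Each $x_j$ is at distance more than $1/2$ from the boundary of $\mathcal P$. By (5), the $x$-component of $g_j$ has norm at most $\varepsilon$. Since $u_i\le1/2$, the $u$-component of $g_i$ is at least $-\varepsilon$. The left-hand side of (11) is then at least $-\varepsilon-2C_0\varepsilon/\eta>-1$, a contradiction.

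We now prove $E_j\ge Y_j/2-\eta F_j/4$ by induction from the leaves. By (10),
$$E_j+\frac\eta4F_j\ge\frac12+\sum_l\gamma_l\Big(\frac{Y_l}2-\frac\eta4F_l\Big)\ge\frac12+\frac12\sum_l(Y_l-\eta F_l)=\frac{Y_j}2.$$
At the root this gives $\eta y_o=E_o\ge Y_o/4$. ∎

**Theorem 2 (Lower bound for all algorithms).** There are $C_*,c>0$, depending only on $q$, with the following property. For every graph, every agent $o$ and every $\varepsilon\le c$, there is a finite family of programs (3) satisfying Assumptions 1 and 2 and differing only in $H_o$. Their costs are linear, their constraints are $C^2$ and semi-algebraic, and their polytopes have diameter at most $7$. If an algorithm makes at most $T$ evaluations of $H_o$ and returns an $\varepsilon$-KKT point with probability at least $1/2$ on each of them, then
$$T\ge\frac c\varepsilon\,\mathcal Y_o(C_*\varepsilon).$$

*Proof.* We may assume $T\le M$. Draw the labels $\pi(k)$ with $|k|>3$ uniformly at random, without repetition. Before query number $t+1$, disclose to the algorithm all labels with $|k|\le m_t=3+6t$. Regard the output as query number $T+1$. Call a query *lucky* if its block $x_o$ has an entry of at least $1/12$ at an undisclosed label.

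Suppose that query $t+1$ is not lucky. By the third property in Lemma 5, all points of $U$ near its block $x_o$ have $|y|<m_t+3$. The answer is therefore determined by the labels with $|k|\le m_t+6=m_{t+1}$. Hence, up to and including the first lucky query, each query is a function of the random seed and of the labels disclosed before it.

Given these data, each undisclosed label is uniform on a set of at least $\bar n-2M-9$ values. A point of $\mathcal P$ has at most $36^2$ entries of size $1/12$ or more. The probability that some query is lucky is thus at most
$$\frac{36^2(M+1)(2M+9)}{\bar n-2M-9},$$
which is below $1/2$ for large $\bar n$.

Some run therefore succeeds without a lucky query. Its output has $y_o<m_T+3=6T+6$. Lemma 6 and $\eta\le1/48$ give
$$T\ge\frac{\mathcal Y_o(\eta)}{24\eta}-1\ge\frac{\mathcal Y_o(\eta)}{48\eta}.\qquad∎$$

**Corollary 1 (Characterisation).** On a class of graphs of bounded degree, $\varepsilon$-KKT points can be found with a work per agent polynomial in $1/\varepsilon$, uniformly over the class, if and only if the yields are uniformly bounded by a polynomial in $1/\eta$.

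*Proof.* Necessity is Theorem 2. For sufficiency, apply Theorem 1 with $\delta=c\varepsilon/\log(1/\varepsilon)$. For a small constant $c$, this gives $2\delta\log_2(9\mathcal Y)\le\varepsilon$. ∎

**Remark 2.** Take the $y_j\in[-M-1,M+1]$ themselves as variables, with constraints $h_j=0$. This is a linear program with two variables per agent and linearly independent equality constraints, and the proof of Lemma 6 still applies. So the forced displacement is not due to the flat constraints in (9). The curve only serves to bound the polytopes and to turn distance into evaluations.

## VI. The critical dimension

In this section, $C$ and $c$ are positive constants depending only on $q$ and on the growth parameters $A\ge1$ and $d>0$. We consider the two conditions
$$|\mathcal B(i,r)|\le Ar^d\quad\text{for all }i\text{ and }r\ge1,\tag{12}$$
$$|\mathcal B(i,r)|\ge r^d/A\quad\text{for all }i\text{ and }0<r\le\operatorname{diam}.\tag{13}$$
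Cubic grids in $\mathbb Z^d$ satisfy both, with $A$ independent of their size. Condition (12) implies
$$\sum_ie^{-\lambda\operatorname{dist}(o,i)}\le C\lambda^{-d},\qquad0<\lambda\le1.\tag{14}$$
For $d=2$, the losses at any single scale are too small to bound the yield. They have to be added over all scales.

**Lemma 7 (Losses under quadratic growth).** Assume (12) with $d=2$. There is $C_1\ge1$, depending only on $A$, such that every rooted subtree with $n$ nodes satisfies
$$Y_o\,(1+\eta/C_1)^K\le2n,\qquad K=\lfloor\log_4Y_o\rfloor.$$

*Proof.* We use the flow described after Definition 1. Let $V_k=\{j:Y_j\ge4^k\}$, and let $m_k$ be the mass that visits $V_k$ at least once. For $0\le k\le K$, this includes the mass that reaches the root and the mass lost in $V_k$. Thus
$$m_k\ge Y_o+\eta\sum_{j\in V_k\setminus\{o\}}\sqrt{Y_j}.\tag{15}$$

For an upper bound, put $r=2^k$. Mass emitted at distance more than $r$ from $V_k$ has to visit at least $r$ nodes outside $V_k$ before entering it. Its contribution to $m_k$ is at most $r^{-1}\sum_{j\notin V_k}Y_j$.

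To count the remaining nodes, take a maximal set $P\subset V_k$ whose points are more than $2r$ apart. At most $9Ar^2|P|$ nodes lie within distance $r$ of $V_k$. By (1), $\sqrt Y$ falls by at most $\eta$ from a node to its parent. A point of $P$ and its first $r-1$ ancestors therefore belong to $V_{k-1}$. These groups are disjoint. Each has $r$ nodes, except possibly one whose point of $P$ lies within distance $r$ of $o$. Hence $|P|\le1+|V_{k-1}|/r$, and
$$m_k\le9A\,4^k+9A\,2^k|V_{k-1}|+2^{-k}\sum_{j\notin V_k}Y_j.$$
With $L_j=\lfloor\log_4Y_j\rfloor$, this gives
$$m_k\le9A\,4^k+(36A+2)\sum_j2^{-|k-L_j|}\sqrt{Y_j}.\tag{16}$$

Let $1<t\le3/2$ and $S=\sum_{j\ne o}t^{\min\{L_j,K\}}\sqrt{Y_j}$. Multiply (15) and (16) by $t^k$ and sum over $0\le k\le K$. We use (2) for the lower bound, and $\sum_{k=0}^Kt^k2^{-|k-L_j|}\le5t^{\min\{L_j,K\}}$ for the upper bound. The result is
$$\frac{Y_ot^K+\eta S-n}{t-1}\le\sum_{k=0}^Kt^km_k\le C_1\big(Y_ot^K+S\big),$$
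where $C_1\ge1$ depends only on $A$. For $t=1+\eta/C_1$ the terms in $S$ cancel, and $(1-\eta)Y_ot^K\le n$ remains. ∎

**Lemma 8 (Upper bounds on the yield).** Under (12), every agent satisfies
$$\mathcal Y_o(\eta)\le C\eta^{-2d/(2-d)}\quad\text{if }d<2,\qquad\log\mathcal Y_o(\eta)\le\frac C\eta\log\frac1\eta\quad\text{if }d=2.$$

*Proof.* Let $Y^*$ be the largest yield in the graph, and take a root $o$ and a tree attaining it. All values of (1), on this tree and on its subtrees, are at most $Y^*$. Put $\lambda=\eta/(2\sqrt{Y^*})$. At least the fraction $\lambda$ of the mass is lost at each step, so (14) gives $Y^*\le C(\sqrt{Y^*}/\eta)^d$. This settles the case $d<2$.

Let $d=2$. Delete the nodes whose depth in the tree exceeds $R$, and let $Y_j'$ be the new values of (1), with $Y'_j=0$ at deleted nodes. On $[1,Y^*]$, the map $Y\mapsto Y-\eta\sqrt Y$ is increasing, has slope at most $1-\lambda$ and is at most $(1-\lambda)Y$. Hence
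$$0\le Y_j-Y_j'\le\mathbf 1_{\{j\text{ deleted}\}}+(1-\lambda)\sum_{l\text{ child of }j}(Y_l-Y_l').$$
Depth in the tree is at least distance in the graph. Iterating and using (14),
$$Y^*-Y_o'\le\sum_{\operatorname{depth}(i)>R}e^{-\lambda\operatorname{depth}(i)}\le Ce^{-\lambda R/2}\,\frac{Y^*}{\eta^2}.$$
For $R=C\lambda^{-1}\log(1/\eta)$ with $C$ large enough, we get $Y_o'\ge Y^*/2$. The remaining tree has $n\le AR^2\le CY^*\eta^{-4}$ nodes. Lemma 7 gives $(1+\eta/C_1)^K\le C\eta^{-4}$ for $K=\lfloor\log_4Y_o'\rfloor$. Thus $K\le C\eta^{-1}\log(1/\eta)$, and $Y^*\le2\cdot4^{K+1}$. ∎

**Lemma 9 (Lower bound on the yield).** Under (13), every agent satisfies
$$\mathcal Y_o(\eta)\ge N\Big(1-C\eta\sum_{k\ge0:\ 2^k\le\operatorname{diam}}2^{k(1-d/2)}\Big).$$

*Proof.* For each $k\ge0$, let $P_k$ be a maximal set containing $o$ whose points are at least $2^k$ apart. Then $P_0$ is the whole graph, and $P_k=\{o\}$ once $2^k>\operatorname{diam}$. For the other $k$, the balls of radius $2^k/3$ around $P_k$ are disjoint, so $|P_k|\le CN2^{-kd}$.

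Place a unit mass at each node and transport it without losses. At stage $k$, send the mass held at each point of $P_k$ to a nearest point of $P_{k+1}$, along at most $2^{k+1}$ edges. Define the cost of a flow as the sum over directed edges of the square root of the amount carried. This cost is subadditive. By the Cauchy–Schwarz inequality, stage $k$ costs at most
$$2^{k+1}\sqrt{|P_k|N}\le CN2^{k(1-d/2)}.$$

The cost is concave and non-negative on the polyhedron of non-negative flows that carry one unit from every other node to $o$. Its minimum is therefore attained at a vertex, which is a flow on a spanning tree directed towards $o$. This flow costs $\sum_{j\ne o}\sqrt{n_j}$, where $n_j$ is the size of the subtree at $j$. Since $Y_j\le n_j$, the claim follows from (2). ∎

**Theorem 3 (Critical dimension).** Consider programs (3) under Assumptions 1 and 2, and let $\varepsilon\le c$.

1. If (12) holds with $d<2$, Algorithm 1 with $\delta=c\varepsilon/\log(1/\varepsilon)$ finds an $\varepsilon$-KKT point. The work of every agent is at most $C\big(\varepsilon^{-2}\log(1/\varepsilon)\big)^{4/(2-d)}$.
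2. If (12) holds with $d=2$, Algorithm 1 with $\delta=c\varepsilon^3/\log^2(1/\varepsilon)$ finds an $\varepsilon$-KKT point. The work of every agent is at most $\exp\big(C\varepsilon^{-2}\log^2(1/\varepsilon)\big)$. On a square grid, every algorithm needs at least $c\min\{N,e^{c/\varepsilon}\}$ evaluations at any prescribed agent.
3. If (13) holds with $d>2$, every algorithm needs at least $cN/\varepsilon$ evaluations at any prescribed agent.

The lower bounds are worst-case bounds in the sense of Theorem 2.

*Proof.* Insert Lemma 8 into Theorem 1. For $d<2$, the work is at most $C(\varepsilon\delta)^{-4/(2-d)}$ and the violation of each constraint is at most $C\delta\log(1/(\varepsilon\delta))$. For $d=2$,
$$\log\mathcal Y\le C(\varepsilon\delta)^{-1/2}\log(1/(\varepsilon\delta)),$$
and the violation is at most $C\sqrt{\delta/\varepsilon}\,\log(1/(\varepsilon\delta))$. In both cases, the stated $\delta$ with $c$ small enough makes the violation at most $\varepsilon$ and gives the stated work.

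On a square grid, apply Lemma 9 to a square sub-grid of side $L$ containing $o$. This gives $\mathcal Y_o(\eta)\ge L^2(1-C\eta\log(2L))$, and hence $\mathcal Y_o(\eta)\ge c\min\{N,e^{c/\eta}\}$. For $d>2$ the series in Lemma 9 converges, so $\mathcal Y_o(\eta)\ge N/2$ for all $\eta\le c$. Theorem 2 concludes the proof. ∎

**Remark 3.** Theorem 3 separates the three regimes, but its exponents are not matched. On large chains, Lemma 9 and Theorem 2 give a lower bound of order $\varepsilon^{-3}$, against an upper bound of order $\varepsilon^{-8}\log^4(1/\varepsilon)$. On large square grids, the logarithm of the optimal work lies between the orders $\varepsilon^{-1}$ and $\varepsilon^{-2}\log^2(1/\varepsilon)$. This second gap arises because Algorithm 1 shares the feasibility tolerance among all penalty levels. The upper bounds concern work rather than elapsed time, and Theorem 2, as is usual for oracle bounds [20], uses blocks of high dimension.

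## References

[1] J.-H. Hours and C. N. Jones, "An augmented Lagrangian coordination-decomposition algorithm for solving distributed non-convex programs," arXiv:1407.5418, 2014.

[2] B. Houska, J. Frasch and M. Diehl, "An augmented Lagrangian based algorithm for distributed nonconvex optimization," *SIAM J. Optim.*, vol. 26, 2016.

[3] K. Sun and X. A. Sun, "A two-level distributed algorithm for nonconvex constrained optimization," *Comput. Optim. Appl.*, vol. 84, 2023.

[4] G. Stomberg, A. Engelmann, M. Diehl and T. Faulwasser, "Decentralized real-time iterations for distributed NMPC," arXiv:2401.14898, 2024.

[5] G. Stomberg, M. Raetsch, A. Engelmann and T. Faulwasser, "Large problems are not necessarily hard: A case study on distributed NMPC paying off," arXiv:2411.05627, 2024.

[6] S. Shin, M. Anitescu and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, vol. 32, 2022.

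[7] R. Ni, H. Wang, S. Na, S. Shin and M. Anitescu, "Parallel sequential quadratic programming with overlapping graph decomposition and exact augmented Lagrangian," arXiv:2402.17170, 2024.

[8] G. N. Grapiglia and Y. Yuan, "On the complexity of an augmented Lagrangian method for nonconvex optimization," *IMA J. Numer. Anal.*, vol. 41, 2021.

[9] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," arXiv:1804.02729, 2018.

[10] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov and D. Kovalev, "Decentralized optimization with coupled constraints," arXiv:2407.02020, 2024.

[11] A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid and J. Suomela, "Distributed algorithms for potential problems," arXiv:2507.12038, 2025.

[12] M. J. D. Powell, "A method for nonlinear constraints in minimization problems," in *Optimization*, R. Fletcher, Ed., Academic Press, 1969.

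[13] K. Sun and X. A. Sun, "Dual descent augmented Lagrangian method and alternating direction method of multipliers," *SIAM J. Optim.*, vol. 34, 2024.

[14] Y. Ginosar and R. Holzman, "The majority action on infinite graphs: Strings and puppets," *Discrete Math.*, vol. 215, 2000.

[15] O. Tamuz and R. J. Tessler, "Majority dynamics and the retention of information," arXiv:1307.4035, 2013.

[16] Th. Gallay and S. Slijepčević, "Distribution of energy and convergence to equilibria in extended dissipative systems," arXiv:1212.1573, 2012.

[17] E. N. Gilbert, "Minimum cost communication networks," *Bell Syst. Tech. J.*, vol. 46, 1967.

[18] Q. Xia, "Optimal paths related to transport problems," *Commun. Contemp. Math.*, vol. 5, 2003.

[19] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, 1989.

[20] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

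[21] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

[22] R. Andreani, G. Haeser and J. M. Martínez, "On sequential optimality conditions for smooth constrained optimization," *Optimization*, vol. 60, 2011.
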